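# Cooperative Multi-agent Control under Local LTL Tasks and Connectivity Constraints with Arbitrarily Little Spare Control Authority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ point agents with single-integrator dynamics that must fulfil local cooperative LTL tasks while remaining connected. Each agent has its own bounded convex input set and its own bounded disturbance set. The agents share coordinate axes, measure with bounded error, and exchange messages of unrestricted size in synchronous rounds, one hop per round. We prove that the team needs no more control authority than its members need separately: it suffices that each agent can overcome its own disturbance in every direction, by any amount $\kappa>0$. The initial network must be connected with a range margin of order $\Delta\log N$ in the plane and $\Delta\log^5N$ in higher dimensions, where $\Delta$ is the measurement error plus the distance travelled in one round. Goal regions must have radius at least of order $\Delta$, and the relative error of goal sensing must be small. The constants depend only on the ratio of the top speed to $\kappa$. The authority condition is necessary even for one agent. For circular input and disturbance sets with a fixed ratio of radii, the planar margin is optimal up to a constant factor among all deterministic controllers.

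## I. Introduction

A robot team with short-range radios has to stay connected while its members pursue their own tasks. Guo, Tůmová and Dimarogonas [1] solved this problem for local Linear Temporal Logic (LTL) tasks with collaborative services. The agents take turns as leader, and a barrier potential on each link makes the others follow. Their guarantee holds for every team size. It assumes exact continuous measurements, unbounded inputs and no disturbances, and they leave coupled dynamics to future work.

The goal of this work is to determine what the same guarantee requires once these idealizations are dropped. Two resources are involved. The *spare authority* is the amount by which an agent's input can exceed its disturbance. The *range margin* is the amount by which the initial links are shorter than the communication radius. One might expect a large team to need substantial spare authority, since it must correct errors on many spatial scales at once. We show that any positive amount is enough, and that in the plane the margin then still has the best possible order in $N$.

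Potential-based connectivity maintenance is developed in [2], [3], with bounded actuation in [4], and for local tasks without communication in [5]. Boskos and Dimarogonas [6] allow additional bounded inputs, under a bound that depends on the size and algebraic connectivity of the network. Farnam and Sarlette [7] show that homogeneous sampled controllers cannot keep spacing errors uniformly bounded in chains of double integrators.

The closest quantitative results concern *gradient clock synchronization*, introduced by Fan and Lynch [8]. Lenzen, Locher and Wattenhofer [9] proved that the optimal offset between neighbouring drifting clocks is logarithmic in the network diameter; see [10] for recent refinements. That theory is scalar and relies on the order of the real line. It can be applied to each coordinate of a formation, but only if a box fits between the disturbance set and the input set. For discs this costs a factor $\sqrt2$ in speed. For heterogeneous agents it can cost an unbounded factor in spare authority (Section V).

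Our contributions are as follows.

1. In every dimension, arbitrarily small spare authority suffices for all tasks, with a polylogarithmic range margin. No agent needs to know the input set, disturbance set or formula of another.
2. In the plane the margin is $O(\Delta\log N)$. The key step is a geometric lemma showing that uncertainty about the correct direction of motion does not grow as it passes down a hierarchy of clusters.
3. For circular sets, every deterministic controller needs a margin of this order, even if it rearranges the network.

We use several known ideas. The principle that only agents attaining a certain maximum need to move correctly comes from [9]. Our cluster hulls are polyhedral versions of ball hulls [11]. The random partitions are those of [12], [13], and replacing them by a short list follows [14]. The lower bounds adapt the hidden-skew argument of [8], [9] and the ramp disturbance of [7] to networks whose links depend on position; a related bound for clocks is in [15].

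Section II fixes notation, and Section III states the problem and the theorems. Section IV contains the controller and the proofs. Section V gives an example, and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^d$, where $d\ge2$. The empty set has diameter zero.

As in [1], LTL formulas are interpreted over infinite sequences of services. A satisfiable formula has an ultimately periodic model, which can be read off its Büchi automaton [16].

Let $\Theta=-\Theta$ be a finite set of unit vectors that spans $\mathbb R^d$. Put
$$\|q\|_Q=\max_{b\in\Theta}\langle q,b\rangle,\qquad Q=\{q:\|q\|_Q\le1\}.$$
For $a\in\Theta$, let $P_a$ be the set of vertices of $\{\lambda\in\mathbb R_{\ge0}^\Theta:\sum_b\lambda_bb=a\}$. These are the solutions with linearly independent support. They include the indicator of $a$, and each has $\sum_b\lambda_b\ge1$. Let $P_0$ be the set of vertices of $\{\lambda\ge0:\sum_b\lambda_bb=0,\ \sum_b\lambda_b=1\}$.

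We use linear programming duality [17] in the following form. The system $\langle p,b\rangle\ge y_b$, $b\in\Theta$, has a solution $p$ if and only if $\max_{\lambda\in P_0}\sum_b\lambda_by_b\le0$. In that case
$$\min_p\langle p,a\rangle=\max_{\lambda\in P_a}\sum_b\lambda_by_b,$$
and an optimal $p$ satisfies the constraints with equality on the support of an optimal $\lambda$.

## III. Problem Formulation

### A. Agent Dynamics and Network Structure

The agents $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, obey
$$\dot x_i=u_i+w_i,\qquad u_i\in\mathcal U_i,\quad w_i\in\mathcal W_i .$$
The sets $\mathcal U_i,\mathcal W_i\subseteq V\mathbb B$ are nonempty and compact, and $\mathcal U_i$ is convex. The disturbance $w_i$ is an arbitrary measurable signal, so it may include bounded coupling with other agents. We write $x_{ij}=x_i-x_j$.

**Assumption 1.** There is $\kappa>0$ such that $-\mathcal W_i+\kappa\mathbb B\subseteq\mathcal U_i$ for all $i$.

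For $\mathcal U_i=U\mathbb B$ and $\mathcal W_i=v\mathbb B$, this says that $U>v$. The assumption is necessary. If no $\kappa>0$ works for agent $i$, then by convexity there are a unit vector $n$ and $w\in\mathcal W_i$ with $\langle u+w,n\rangle\ge0$ for all $u\in\mathcal U_i$. Under this constant disturbance the agent can never reach a region lying far in direction $-n$.

Round $k$ takes place at time $k\tau$, where $\tau>0$. The interval up to the next round is a *period*. Two agents are linked in a round if their distance is at most $r$, and are not linked if it exceeds $r+\delta$. In between, the environment decides.

Linked agents receive each other's memories, as they stood before the round. They also read their relative position in common axes, with error at most $\delta\ge0$. Each agent then updates its memory and chooses an input for the period. Put
$$\Delta=\delta+V\tau .$$

A configuration is *connected with margin $\varepsilon$* if the graph of pairs at distance at most $r-\varepsilon$ is connected. It is *connected* if this holds with $\varepsilon=0$.

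### B. Task Specifications

We adopt the tasks of [1]. Agent $i$ has a set of services and a finite set of regions. The regions are balls with centres $o_{ig}$ and radii at least $r_{\min}$, each labelled with the services available there. A service is provided when the agent and a prescribed set of helpers are in a suitable region and act simultaneously.

The formula $\varphi_i$ is evaluated on the sequence of services provided by agent $i$. We assume that it has a model consisting of available services.

In each round, agent $i$ reads $x_i-o_{ig}$ with error at most $\delta+\beta|x_i-o_{ig}|$, where $\beta>0$. Thus a distant goal gives a bearing but not an accurate position fix.

### C. Problem Statement

Controllers are deterministic. Initially an agent knows its index, its own sets and task, and the constants $N,r,r_{\min},\delta,\tau,V,\kappa$. It does not know the network.

**Problem 1.** Design controllers that keep the team connected at all times and satisfy every $\varphi_i$, for all admissible disturbances, reading errors and links.

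**Theorem 1.** *There is a constant $K_1$, depending only on $V/\kappa$, with the following property. Put*
$$\varepsilon=\begin{cases}K_1\Delta\ln N,&d=2,\\ K_1\Delta(\ln N)^5,&d\ge3.\end{cases}$$
*Suppose that Assumption 1 holds, $\varepsilon\le r$, $r_{\min}\ge K_1\Delta$ and $\beta\le\kappa/(400V)$. Then there are controllers that solve Problem 1 from every initial configuration connected with margin $\varepsilon$. Moreover:*

1. *Every pair initially within distance $r-\varepsilon$ stays within distance $r$.*
2. *From time $K_1Dr/\kappa$ on, the team has diameter at most $K_1\Delta$. Here $D$ is the hop diameter of the graph of the pairs in item 1.*
3. *Once gathered, the agents provide services in turn. A turn lasts at most $(4Z+K_1\Delta)/\kappa$, where $Z$ is the leader's distance from its goal centre when the turn begins.*

**Theorem 2.** *Let $\mathcal U_i=U\mathbb B$ and $\mathcal W_i=v\mathbb B$ with $0<v<U$. There are $K_2>0$ and $N_0$, depending only on $U/v$, with the following property. Let $N\ge N_0$ and $\delta+U\tau\le K_2r$. Suppose that some controllers keep the team connected, for all tasks, from every initial configuration connected with margin $\varepsilon$. Then*
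$$\varepsilon\ge K_2\min\{r,\ (\delta+v\tau)\ln N\}.$$

## IV. Problem Solution

We first control a fixed hierarchy of clusters (Sections IV-A and IV-B). We then handle an arbitrary network by simulating many hierarchies and averaging their inputs (Section IV-C). Section IV-D adds gathering and leader election, and Section IV-E proves Theorem 2.

### A. Cluster Hulls

Put $\gamma=\kappa/(8V)\le1/8$. For a hierarchy of depth at most $S$, choose a direction set $\Theta$ and a tolerance $\mu$, with $1/\mu\ge100$ an integer, as follows.

- If $d=2$, let $\Theta$ consist of $m$ equally spaced unit vectors. Here $m$ is the least even integer with $\theta=2\pi/m\le\gamma/10$. Require $\mu\le(\sin^2\theta)/10$.
- If $d\ge3$, require $80S\sqrt\mu\le\gamma^2$. Take $\Theta$ so dense that $Q\subseteq(1+\mu)\mathbb B$.

Take $\mu$ as large as allowed. Then $1/\mu=O(\gamma^{-2})$ in the plane and $1/\mu=O(S^2\gamma^{-4})$ otherwise. In both cases every unit vector is within $\gamma/20$ of $\Theta$, and $\|q\|_Q\le|q|\le2\|q\|_Q$. Define the thickened faces
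$$F_b=\{q\in(1+\mu)Q:\langle q,b\rangle\ge1-\mu\},\qquad b\in\Theta .$$

A *hierarchy* is a sequence of partitions of $\mathcal N$, indexed by levels $0,1,\dots$, each refining the next. Level 0 consists of singletons, and the top level may have several clusters. Level $s$ has a radius $R_s$, where $R_0=0$, $R_1>0$ and $2R_{s-1}\le\mu R_s$. The *children* of a cluster are its subclusters on the level below.

Given points $\xi_1,\dots,\xi_N$, put $h_{\{i\}}(a)=\langle\xi_i,a\rangle$ on level 0. For a cluster $C$ on a higher level with radius $R$, define
$$
\begin{aligned}
g_C(b)&=\max_{C'\text{ child of }C}h_{C'}(b),\\
h_C(a)&=R+\max_{\lambda\in P_a}\sum_b\lambda_b\,(g_C(b)-R),\\
\sigma_C&=\max_{\lambda\in P_0}\sum_b\lambda_b\,(g_C(b)-R).
\end{aligned}
\tag{1}
$$
These quantities are continuous in $\xi$. Informally, $\sigma_C\le0$ says that the children fit in a translate of $RQ$. Then $h_C(a)$ is the lowest position in direction $a$ of the face $a$ of such a translate.

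**Lemma 1.** *Suppose that $\sigma_C\le0$ for all clusters above level 0. Let $C$ have radius $R$.*

*(i) For $j\in C$ and $a\in\Theta$,*
$$\langle\xi_j,a\rangle\le h_C(a)\le\langle\xi_j,a\rangle+2R .$$
*In particular, the points of $C$ have Euclidean diameter at most $4R$.*

*(ii) Let $C$ be above level 0. Suppose that $\lambda\in P_a$ attains $h_C(a)$, or that $\sigma_C=0$ and $\lambda\in P_0$ attains $\sigma_C$. Then there is $p$ such that $q_j=(\xi_j-p)/R\in Q$ for all $j\in C$. Moreover, $q_j\in F_b$ whenever $\lambda_b>0$ and $j$ belongs to a child attaining $g_C(b)$.*

*Proof.* Part (i) is trivial on level 0. On higher levels, the indicator of $a$ gives $h_C(a)\ge g_C(a)$, and the lower bound follows by induction. By duality there is $p$ with
$$\langle p,b\rangle+R\ge g_C(b)\quad\text{for all }b\in\Theta,\tag{2}$$
and $h_C(a)$ is the minimum of $\langle p,a\rangle+R$ over such $p$. Taking $b=-a$ gives $\langle p,a\rangle\le\langle\xi_j,a\rangle+R$, which proves the upper bound.

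For (ii), take an optimal $p$ in the first case and any solution of (2) in the second. In both cases (2) is an equality on the support of $\lambda$. By (2) and (i), $q_j\in Q$. Let $\lambda_b>0$, and let $j$ belong to a child of radius $R'$ attaining $g_C(b)$. Applying (i) to this child gives $\langle\xi_j-p,b\rangle\ge R-2R'\ge(1-\mu)R$. ∎

### B. Controller Design

Let $\dot\xi_i=u_i+w_i$. Suppose that in each round agent $i$ has an estimate $\zeta_j^C$ for each of its clusters $C$ and each $j\in C$. We call the estimates *valid* if, with $R$ the radius of $C$,
$$|\zeta^C_j-(\xi_j(t)-\xi_i(t))|\le\mu R\quad\text{throughout the period.}\tag{3}$$

The agent cannot tell which face of a hull it supports. It therefore keeps a set of candidates and passes it down the hierarchy. For a cluster $C$ it computes
$$J=\{b\in\Theta:\ \exists q\in F_b\text{ with }q+\zeta_j^C/R\in(1+\mu)Q\text{ for all }j\in C\}.$$
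It also uses the fixed sets
$$\Gamma(b,b')=\{c\in\Theta:\ \exists q\in F_b,\ q'\in F_{b'},\ q''\in F_c\text{ with }q'+q''-q\in(1+2\mu)Q\}.$$

**Definition 1.** For $A\subseteq\Theta$, the *filtered set* $A^+$ consists of those $b\in J$ with the following property. For every $b'\in J$ there are $a\in A\cup\{0\}$ and $\lambda\in P_a$ such that $b\in\operatorname{supp}\lambda\subseteq\Gamma(b,b')$.

**Lemma 2.** *If $d=2$, then $\operatorname{diam}A^+\le\max\{2\theta,\operatorname{diam}A\}$. If $d\ge3$, then $(\operatorname{diam}A^+)^2\le(\operatorname{diam}A)^2+60\sqrt\mu$.*

*Proof.* Let $b,b'\in A^+$. There are $a,a'\in A\cup\{0\}$, $\lambda\in P_a$ and $\lambda'\in P_{a'}$ with
$$b\in\operatorname{supp}\lambda\subseteq\Gamma(b,b'),\qquad b'\in\operatorname{supp}\lambda'\subseteq\Gamma(b',b).$$

*Case $d=2$.* We first prove the following claim.

> If $a_1,a_2,a_3\in\Theta$ lie in an arc of length at most $\pi-2\theta$, and $q_l\in F_{a_l}$ for $l=1,2,3$, then $q_1+q_2+q_3\notin(1+2\mu)Q$.

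Order the directions along the arc. Let $\alpha_1$ and $\alpha_3$ be the angles from $a_2$ to $a_1$ and to $a_3$, so that $\alpha_1+\alpha_3\le\pi-2\theta$.

The component of $q_l$ along $a_l$ lies in $[1-\mu,1+\mu]$. By the constraints of the two adjacent faces, its perpendicular component has modulus at most $T=\tan(\theta/2)+2\mu/\sin\theta$. Hence $\langle q_l,a_2\rangle\ge\cos\alpha_l-T\sin\alpha_l-\mu$ for $l=1,3$. Adding these,
$$\langle q_1+q_3,a_2\rangle\ge2\cos\frac{\alpha_1-\alpha_3}2\Big(\cos\frac{\alpha_1+\alpha_3}2-T\sin\frac{\alpha_1+\alpha_3}2\Big)-2\mu .$$
The first cosine is at least $\sin\theta$. The bracket is at least
$$\sin\theta-T\cos\theta\ge\tfrac12\sin\theta-2\mu/\sin\theta>0 .$$
So $\langle q_1+q_3,a_2\rangle\ge\sin^2\theta-6\mu\ge4\mu$. Thus $\langle q_1+q_2+q_3,a_2\rangle\ge1+3\mu$, which proves the claim.

Now number the directions modulo $m$ so that $b=0$ and $b'=k$, with $0\le k\le m/2$. If $k\le2$, then $|b-b'|\le2\theta$. Suppose that $k\ge3$.

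We have $-F_0=F_{m/2}$. For $2\le c\le m/2+k-2$, the directions $k$, $m/2$ and $c$ lie in an arc of at most $m/2-2$ steps. The claim therefore gives
$$\Gamma(b,b')\subseteq\{k-m/2-1,\dots,0,1\}.$$
This arc is shorter than $\pi$, so $a$ is not the zero vector. The support of $\lambda$ is linearly independent and contains $b$. So either $a=b$, or $a$ lies strictly between $b$ and another direction of this arc. In both cases
$$a\in\{k-m/2,\dots,0\}.$$
By reflection, $a'$ is not the zero vector and $a'\in\{k,\dots,m/2\}$. The two indices differ by at least $k$ and at most $m-k$. Therefore $|a-a'|\ge|b-b'|$.

*Case $d\ge3$.* For $q\in F_c$ we have $|q-c|^2\le(1+\mu)^4-1+2\mu\le9\mu$. Put $z=b-b'$. Every $c\in\Gamma(b,b')$ then satisfies
$$|c-z|\le(1+2\mu)(1+\mu)+9\sqrt\mu\le1+10\sqrt\mu .$$
Squaring gives $2\langle c,z\rangle\ge|z|^2-30\sqrt\mu$.

We may assume that the right side is positive. Then $a\ne0$, and $2\langle a,z\rangle\ge|z|^2-30\sqrt\mu$ because $\sum_c\lambda_c\ge1$. The same holds for $a'$ and $-z$. Hence
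$$|z|^2-30\sqrt\mu\le\langle a-a',z\rangle\le\tfrac12|a-a'|^2+\tfrac12|z|^2,$$
which is the required bound. ∎

For a unit vector $\hat a$, let $\hat w\in\mathcal W_i$ maximize $\langle\cdot,\hat a\rangle$. The *push* of agent $i$ against $\hat a$ is the input $u=-\hat w-\frac\kappa2\hat a$. For all $w\in\mathcal W_i$,
$$|a-\hat a|\le\gamma\quad\Longrightarrow\quad\langle u+w,a\rangle\le-\frac\kappa2+2V\gamma=-\frac\kappa4 .\tag{4}$$

**Algorithm 1** (one round, agent $i$). The input is a *command* $A\subseteq\Theta$, common to all agents, with $\operatorname{diam}A\le\gamma/2$. It may be empty.

1. Set $A_i(C)=A$ for the top cluster $C$ containing $i$.
2. Going down the levels, set $A_i(C')=A_i(C)^+$ for the child $C'$ of $C$ containing $i$, using the estimates for $C$.
3. Push against any element of the level-0 set $A_i(\{i\})$. If that set is empty, use any push.

By Lemma 2 and the choice of $\mu$, we have $\operatorname{diam}A_i(\{i\})\le\gamma$.

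**Lemma 3.** *Suppose that $\sigma_C<0$ for all clusters above level 0 at some round, and that Algorithm 1 is run with valid estimates. Then these inequalities hold throughout the period. For each top cluster $C$ and each $a\in A$, the value $h_C(a)$ decreases by at least $\kappa\tau/4$ over the period.*

*Proof.* Let the period begin at $t_0$. Fix a time $t>t_0$ in it at which all $\sigma_C\le0$. Say that a quantity *drops* if its value at $t_0$ exceeds its value at $t$ by at least $\kappa(t-t_0)/4$. We prove by induction on the level that:

- (a) if $a\in A_i(C)$ for all $i\in C$, then $h_C(a)$ drops;
- (b) if $C$ is above level 0 and $\sigma_C(t)=0$, then $\sigma_C$ drops.

On level 0, (a) follows from (4). On a higher level, take $\lambda$ attaining the quantity in question at time $t$, and put $a=0$ in case (b). Let $q_j$ be the points from Lemma 1(ii). Fix $b\in\operatorname{supp}\lambda$, a child $C'$ attaining $g_C(b)$ at time $t$, and an agent $i\in C'$. We show that $b\in A_i(C')$.

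We have $q_i\in F_b$. By (3), $q_i$ witnesses that $b$ belongs to agent $i$'s set $J$. Let $b'\in J$ have witness $q'$, and let $c\in\operatorname{supp}\lambda$. Some $j\in C$ has $q_j\in F_c$, and (3) gives
$$q'+q_j-q_i\in(1+2\mu)Q .$$
Thus $\operatorname{supp}\lambda\subseteq\Gamma(b,b')$. Since $a\in A_i(C)\cup\{0\}$, Definition 1 gives $b\in A_i(C')$.

This holds for every $i\in C'$. By induction $h_{C'}(b)$ drops, and hence so does $g_C(b)$. Multiply by $\lambda_b$ and sum over $b$. Since $\sum_b\lambda_b\ge1$, the maximum in (1) drops. This proves (a) and (b).

If some $\sigma_C$ reached zero during the period, then (b), applied at the first such time, would give $\sigma_C(t_0)>0$. So none does. The last assertion is (a) at the end of the period. ∎

### C. Connectivity Graph

Let $H$ be a connected graph on $\mathcal N$. Distances in this subsection are hop distances in $H$. Choose $\Theta$ and $\mu$ for depth $\lceil\log_22N\rceil$. Put $\Lambda=2/\mu$, and let $S^*$ be the least integer with $\Lambda^{S^*}\ge2N$.

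A *seed* $\omega$ consists of an ordering of $\mathcal N$ and integers $\rho_s\in(\Lambda^s/2,\Lambda^s]$ for $1\le s\le S^*$. The *centre* $z_s(i)$ is the first agent in the ordering within distance $\rho_s$ of $i$. We also set $z_0(i)=i$.

For an edge $e=\{i,j\}$, let $s(e,\omega)$ be the largest $s$ with $z_s(i)\ne z_s(j)$. All centres agree on level $S^*$, so $s(e,\omega)<S^*$.

**Lemma 4** (after [12]–[14]). *There is a list $\Omega$ of $2N^3$ seeds, independent of $H$, such that for every connected $H$ and each of its edges $e$,*
$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\Lambda^{s(e,\omega)}\le3(3+2\ln N).$$

*Proof.* Choose a seed uniformly at random. List the agents as $y_1,y_2,\dots$ by nondecreasing distance $d_k$ from the nearer end of $e$.

Fix $s\ge1$, and let $y_k$ be the first agent in the random ordering with $d_k\le\rho_s$. If $d_k<\rho_s$, then $y_k$ is the centre of both ends. So the centres can differ only if, for some $k$, we have $\rho_s=d_k$ and $y_k$ precedes $y_1,\dots,y_{k-1}$. For given $k$ this has probability at most $2/(k\Lambda^s)$, and it is possible for at most one $s$. Therefore $Y=\Lambda^{s(e,\omega)}$ satisfies
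$$\mathbb E\,Y\le1+\sum_{k=1}^N\frac2k\le\bar Y:=3+2\ln N .$$
The same argument shows that $Y\le2N$. By convexity of the exponential, $\mathbb E\exp(Y/(2N))\le\exp(\bar Y/N)$.

By Markov's inequality, the mean of $2N^3$ independent copies exceeds $3\bar Y$ with probability at most $\exp(-N^2\bar Y)$. There are fewer than $\exp(N^2)$ pairs $(H,e)$, so some list works for all of them. ∎

Put
$$\eta=288\,\Delta\,(3+2\ln N)/\mu^2 .$$
Thus $\eta=O(\Delta\ln N)$ in the plane and $\eta=O(\Delta\ln^5N)$ otherwise, with constants depending only on $\gamma$.

**Lemma 5.** *Suppose that each edge of $H$ is known at round 0 to its lower-indexed end. Let each agent choose, round by round, a feedforward velocity $f_i$ with $|f_i|\le\kappa/2$. There is a controller with $u_i\in\mathcal U_i$ that has the following property. If all edges of $H$ are links in rounds $0,\dots,k$, then for every edge $\{i,j\}$ and every $t\le(k+1)\tau$,*
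$$\Big|x_{ij}(t)-x_{ij}(0)-\int_0^t(f_i-f_j)\Big|\le\eta .$$

*Proof.* For each $\omega\in\Omega$, the agents compute virtual pushes $u_i^\omega$ by running Algorithm 1, with empty command, on the virtual states
$$\xi_i^\omega(t)=\int_0^t(u_i^\omega+w_i).$$
They apply the real input
$$u_i=f_i+\frac1{|\Omega|}\sum_\omega u_i^\omega .$$
It lies in $\operatorname{conv}(-\mathcal W_i)+\kappa\mathbb B\subseteq\mathcal U_i$. Moreover,
$$x_i(t)=x_i(0)+\int_0^tf_i+\frac1{|\Omega|}\sum_\omega\xi_i^\omega(t).\tag{5}$$
Each agent records its readings and its real and virtual inputs, and forwards all records it holds. A record thus travels at least one edge of $H$ per round. Fix $\omega$ and omit it from the notation.

*The hierarchy.* Level $s$, for $1\le s\le S^*$, is activated at round $3\Lambda^s$ and has radius $R_s=12\Delta\Lambda^s/\mu$. When $S$ is the highest active level, two agents belong to the same level-$s$ cluster if their centres agree on all of the levels $s,\dots,S$.

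Such agents are within distance $2\Lambda^s$ of each other. An agent's clusters are therefore determined by the round-0 records within distance $3\Lambda^S$, which it has received.

*The estimates.* Let $j$ belong to the level-$s$ cluster of $i$, and let the current round be $k$. Put $k'=\max\{0,k-2\Lambda^s\}$. If $k'=0$, the agent uses the estimate zero.

Otherwise it holds the records through round $k'$ of all agents on a shortest path to $j$. On each edge of this path, the readings at rounds $0$ and $k'$ and the recorded inputs determine the difference of the virtual states at round $k'$, with error at most $2\delta$. The agent sums these differences along the path.

Virtual states move at speed at most $2V$. Throughout the period the error is therefore at most
$$4\delta\Lambda^s+4V\tau(2\Lambda^s+1)\le12\Delta\Lambda^s=\mu R_s .$$
So the estimates are valid.

*The invariant.* We claim that all $\sigma_C$ remain negative. Between activations this is Lemma 3.

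Activating level $S$ splits some existing clusters. The formulas (1) are monotone in the values of the children, so no $h_C$ or $\sigma_C$ increases on passing to a part. For a new top cluster, Lemma 1(i) gives
$$g_C(b)\le\max_j|\xi_j|+2R_{S-1}\le6V\tau\Lambda^S+\mu R_S<R_S .$$
Hence its $\sigma_C$ is negative too.

*The edges.* Let $e=\{i,j\}$ and $s=s(e,\omega)+1$. If level $s$ is active, then $i$ and $j$ share a level-$s$ cluster, and $|\xi_i-\xi_j|\le4R_s$. If it is not, then $t\le3\Lambda^s\tau$, and $|\xi_i-\xi_j|\le12V\tau\Lambda^s\le R_s$. In both cases
$$|\xi_i-\xi_j|\le96\,\Delta\,\Lambda^{s(e,\omega)}/\mu^2 .$$
Averaging over $\Omega$ and using Lemma 4 and (5) completes the proof. ∎

### D. Progressive Goal and Leader Election

We now prove Theorem 1. Take $K_1$ large enough that $9\eta\le\varepsilon\le r$, and note that $\delta\le\eta$. Each agent computes offline a model of its own formula, as in [1]. The online procedure has three stages.

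*1) Gathering.* Let $H_0$ consist of the pairs whose distance, as read at round 0 by the lower-indexed agent, is at most $r-\eta-3\delta$. It contains all pairs within distance $r-\varepsilon$, so it is connected. Its edges have length at most $r-\eta-2\delta$.

Phase $l$ starts with a graph $H_l$ of hop diameter $D_l$ whose edges satisfy this length bound. Measure time from the start of the phase, and run Lemma 5 afresh on $H_l$, initially with $f_i=0$.

After $D_l$ rounds every agent has all $N$ initial records, and so knows $H_l$ and $D_l$. By a common rule, all agents select the same configuration $(p_i)$ consistent with the initial readings on the edges. One exists, since the true configuration is consistent. On each edge, $|p_i-p_j-x_{ij}(0)|\le2\delta$. In particular, $|p_i-p_1|\le D_lr$.

Let $T_l$ be the least multiple of $\tau$ that is at least $2D_lr/\kappa$. Starting at round $D_l$, the agents apply $f_i=-(p_i-p_1)/T_l$ for time $T_l$. When a fraction $\vartheta\in[0,1]$ of this motion is complete, Lemma 5 gives on each edge
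$$|x_{ij}|\le(1-\vartheta)|x_{ij}(0)|+2\delta+\eta\le r .$$
By induction on the rounds, the edges remain links, so the lemma continues to apply.

At the end of the phase each edge has length at most $\eta+2\delta$. Let $H_{l+1}$ join all pairs within two hops in $H_l$. Its edges have length at most $2\eta+4\delta\le r-\eta-2\delta$, and $D_{l+1}=\lceil D_l/2\rceil$. Repeat until the graph is complete.

*2) Final contraction.* From now on use the parameters $\Theta,\mu$ for depth one, which do not depend on $N$. Use the hierarchy whose only cluster above level 0 is $\mathcal N$.

Run one more phase, with the same feedforward rule, but with a single copy of Algorithm 1 and radius $R=4\Delta/\mu$. The states are $\xi_i=x_i-x_i(0)-\int f_i$, so initially $\sigma_{\mathcal N}=-R<0$. Direct readings give estimates with error at most $2\delta+4V\tau\le\mu R$.

By Lemmas 3 and 1, the bound of Lemma 5 holds with $4R\le\eta$ in place of $\eta$. The phase ends with team diameter at most $4R+2\delta<5R$.

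Since $\tau\le r/\kappa$, the first two stages take time $O(\sum_lD_lr/\kappa)=O(Dr/\kappa)$.

*3) Leader switching.* Now run Algorithm 1 on the real positions $\xi_i=x_i$, with radius $R^*=5R$ and no feedforward. Direct readings are again valid estimates. Initially $\sigma_{\mathcal N}<0$, because the diameter is less than $R^*$. By Lemmas 3 and 1, the diameter stays at most $4R^*\le r$ forever, whatever commands are given. This proves items 1 and 2 of the theorem.

The agents lead in cyclic order. The leader $\ell$ selects a region, with centre $o$, for its next service. In each round it reads $x_\ell-o$.

- If the reading is longer than $r_{\min}/2$, let $\hat n$ be its direction. In the next round all agents use the command $A=\{a\in\Theta:|a-\hat n|\le\gamma/4\}$.
- Otherwise, in the next round the leader and its helpers provide the service, the command is empty, and the next turn begins.

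Since $\beta\le\gamma/50$, a sufficiently large $K_1$ ensures two things. In the second case, all agents are within $r_{\min}$ of $o$ when the service is provided. In the first case, the leader is at distance $z\ge1600R^*/\gamma^2$ from $o$ at the end of the period in which the command is used.

To prove progress, put
$$\Phi=\max_{a\in\Theta}\big(h_{\mathcal N}(a)-\langle o,a\rangle\big).$$
By Lemma 1, $\|x_\ell-o\|_Q\le\Phi\le|x_\ell-o|+2R^*$.

Consider the end of a period with a command from the first case. Write $x_\ell-o=zn$ with $|n|=1$, and let $a$ attain $\Phi$. Since $n$ is within $\gamma/20$ of $\Theta$,
$$z\langle n,a\rangle\ge\Phi-2R^*\ge z(1-\gamma^2/800)-2R^*\ge z(1-\gamma^2/400).$$
Thus $|a-n|\le\gamma/14$.

The reading that defined the command differs from $zn$ by at most $\beta z+5\Delta\le\gamma z/12$. Hence $|\hat n-n|\le\gamma/6$, and so $a\in A$. By Lemma 3, $\Phi$ has decreased by at least $\kappa\tau/4$ during the period.

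As $\Phi\ge0$, the turn lasts at most $\tau+4(Z+2V\tau+2R^*)/\kappa$. This proves item 3. Every agent leads infinitely often and provides exactly its planned sequence of services, so every $\varphi_i$ is satisfied. Theorem 1 follows. ∎

### E. Necessity of the Margin

We prove Theorem 2. We may assume that $\varepsilon\le r/4$, $U\tau\le r$ and $\delta\le rv/(2U)$.

Place the agents on the first coordinate axis with spacing $r-\varepsilon$, and let $X_i$ denote first coordinates. Both arguments below run for a bounded time. Put all goals so far away that the goal readings may be frozen at their initial values for that time. It suffices to open a gap longer than $r$ between consecutive first coordinates.

**Lemma 6.** *Let $n=\lfloor(N-1)v/U\rfloor\ge2$. Maintaining connectivity requires*
$$\varepsilon\ge\min\{r/2,\ \tfrac14v\tau\ln(n/2)\}-2v\tau .$$

*Proof.* Let relative readings be exact, and let agents be linked exactly when they are within distance $r$. For $0\le k\le n$ put $L_k=(n-k+1)(r+U\tau)$ and $g_k=v\tau/L_k$.

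First consider a fictitious run, in which the disturbance in period $k$ displaces each agent by $g_k\bar X_i(k)$ along the axis. Bars denote this run. It may violate the disturbance bound; if necessary, extend the controllers arbitrarily to the resulting observations. Put
$$G=\prod_{k<n}(1+g_k)\ge1+\frac{v\tau}{2r}\ln\frac n2 .$$
Inputs change the distance between two agents by at most $2U\tau$ per period. Hence
$$\bar X_N(n)-\bar X_1(n)\ge G\big((N-1)(r-\varepsilon)-2U\tau n\big)\ge G(N-1)(r-\varepsilon-2v\tau).$$

Suppose that $G(r-\varepsilon-2v\tau)>r$. Then there is a gap longer than $r$ at round $n$. Moving the centre of the expansion only translates the configuration in each round, and changes no observation. We may therefore assume that this gap is centred at the origin.

Now define a real run. In period $k$ the disturbance displaces agent $i$ by $g_k$ times $X_i(k)$ clipped to $[-L_k,L_k]$. This has modulus at most $v\tau$, so it is admissible. We claim that for all $i$ and $k$:

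- $X_i(k)$ and $\bar X_i(k)$ have the same sign;
- if either has modulus at most $L_k$, then agent $i$ has the same position and memory in both runs.

This holds for $k=0$. Suppose that agent $i$ has modulus at most $L_{k+1}$ at round $k+1$ in one run. The disturbance points away from the origin, so at round $k$ its modulus was at most $L_{k+1}+U\tau=L_k-r$. By induction, the two runs agree at round $k$ on this agent and on every agent linked to it in either run. It therefore has the same observations, input and disturbance in both, and the runs agree on it at round $k+1$.

If instead both moduli exceed $L_{k+1}>U\tau$, then neither sign has changed since round $k$. This proves the claim.

At round $n$ the real run thus has agents on both sides of $[-r/2,r/2]$ and none inside it, so the team is disconnected. Connectivity therefore requires $\varepsilon\ge r(1-1/G)-2v\tau$, which implies the stated bound. ∎

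**Lemma 7.** *Let $\delta\ge v\tau$ and $B=\lceil16U/v\rceil$. Maintaining connectivity requires $\varepsilon\ge\frac\delta4\lfloor\log_B(N-1)\rfloor$.*

*Proof.* Put $S=\lfloor\log_B(N-1)\rfloor$, and sort the first coordinates. We show that for each $s\le S$ the environment can reach a round in which some $B^{S-s}$ consecutive gaps have average at least $r-\varepsilon+s\delta/4$. The case $s=0$ holds initially, and the case $s=S$ proves the lemma.

Given such a round with $s<S$, put $n=B^{S-s-1}$. Let $T$ be the least multiple of $\tau$ with $T\ge\delta n/v$, so that $T\le2\delta n/v$.

Consider the continuation $\tilde x$ for time $T$ with no disturbance, exact relative readings, and links exactly within distance $r$. Each sorted coordinate moves by at most $UT$. The average of the $Bn$ gaps therefore falls by at most $2UT/(Bn)\le\delta/4$.

Some block of $n$ consecutive gaps has at least this average at time $T$, and the average is at least $r/2$. Choose an interval $[y,y+nr/2]$ inside that block. Let $\psi(X)$ be $X-y$ clipped to $[0,nr/2]$. Define the real continuation by
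$$X_i(t)=\tilde X_i(t)+\frac tT\,\frac\delta r\,\psi(\tilde X_i(t)),\qquad0\le t\le T,$$
with the other coordinates unchanged.

This run uses the same inputs and a disturbance of size at most $\delta n/(2T)+\delta U/r\le v$. No distance decreases, and the offset of a pair linked in $\tilde x$ changes by at most $\delta$. The environment may therefore present the links and readings of $\tilde x$ in all rounds before time $T$. So the agents do choose the same inputs.

At time $T$ the block has gained $\delta n/2$ in length, which is $\delta/2$ per gap. The net gain per gap is at least $\delta/4$, as required. ∎

Lemma 6 for $\delta\le v\tau$ and Lemma 7 for $\delta\ge v\tau$ give Theorem 2, with $N_0$ large and $K_2$ small. ∎

**Corollary 1.** *Consider the plane with $\mathcal U_i=U\mathbb B$ and $\mathcal W_i=v\mathbb B$, for any fixed ratio $U/v>1$. Let $\beta$ and $r_{\min}$ be as in Theorem 1. Suppose that $N\ge N_0$ and that $(\delta+v\tau)\ln N$ is at most a sufficiently small multiple of $r$. Then the least margin that allows Problem 1 to be solved for all tasks is*
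$$\Theta\big((\delta+v\tau)\ln N\big).$$

## V. Example

We describe a team to which Theorem 1 applies but coordinatewise synchronization does not.

### A. System Description

Consider planar agents of three types, with unit vectors $n_i$ at angles $0^\circ$, $60^\circ$ and $120^\circ$. Let
$$\mathcal W_i=\{\alpha n_i:|\alpha|\le v\},\qquad\mathcal U_i=\mathcal W_i+\kappa\mathbb B .$$
Each agent is strongly disturbed and strongly actuated along one line, and weakly actuated across it. Assumption 1 holds with $V=v+\kappa$. So for every $\kappa>0$, under the range and sensing conditions of Theorem 1, the team fulfils its tasks with a margin logarithmic in $N$.

### B. Comparison with Coordinatewise Control

A coordinatewise design fixes two common unit axes $e_1,e_2$. It chooses each input coordinate independently, large enough to overcome the corresponding coordinate of the disturbance. This requires $\mathcal U_i$ to contain the bounding parallelogram of $\mathcal W_i$.

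Whatever the axes, one of the three lines makes an angle of at least $30^\circ$ with both. Write its direction as $n=\alpha_1e_1+\alpha_2e_2$. The corner $v(\alpha_1e_1-\alpha_2e_2)$ of the parallelogram lies at distance
$$\frac{2v\,|\det(n,e_1)|\,|\det(n,e_2)|}{|\det(e_1,e_2)|}\ge\frac v2$$
from that line. Such a design therefore needs $\kappa\ge v/2$, while Theorem 1 needs only $\kappa>0$.

## VI. Conclusions and Future Work

Given a polylogarithmic range margin and sufficiently accurate sensing, a team can fulfil its local cooperative LTL tasks and stay connected whenever each member can overcome its own disturbance. In the plane the margin is logarithmic in the team size, and for circular sets this order is optimal.

The result is asymptotic. The constants are large, the planar margin constant grows as $(V/\kappa)^4$, and the controller uses long messages and common axes. For $d\ge3$ a gap remains between $\log N$ and $\log^5N$, because Lemma 2 then allows the candidate sets to grow from level to level. Closing this gap, and obtaining the planar bound with short messages or without common axes, are open problems.
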